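# A WIENER–HOPF FACTORIZATION FOR THE LENGTH OF A HAWKES CLUSTER

Claude

*Autonomous unpublished manuscript*

## Abstract

The distribution function $F$ of the length of a Hawkes cluster solves a nonlinear integral equation, and it has a lower bound $G$ which solves a linear renewal equation. We show that, for every subcritical Hawkes process with unpredictable marks, $F$ itself solves a renewal equation with a nonnegative kernel. The cluster length is therefore compound geometric, and in particular infinitely divisible, whatever the shape or the tail of the fertility rate. Moreover, $G=F*D$ with $D$ compound geometric, and the Lévy measures of the two factors are given by an identity of Spitzer's type involving the covering of a circle by random arcs. For unmarked subcritical processes, we deduce that the length can be realized as a process with independent increments in the total fertility, and that $F$ determines the fertility rate with a universal Lipschitz constant. The compound geometric law extends to the all-time maximum of any branching random walk with finite families, provided that this maximum is almost surely finite.

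*Keywords:* Branching random walk; cluster length; compound geometric distribution; infinite divisibility; marked Hawkes process; perfect simulation; Spitzer's identity; Wiener–Hopf factorization

2020 Mathematics Subject Classification: Primary 60G55
Secondary 60E07; 60J80; 60G50

## 1. Introduction

A Hawkes process [10] is a superposition of independent clusters, each started by an immigrant from a Poisson process [11]. The size of a cluster is a Galton–Watson quantity and is well understood. Its length, which governs edge effects in simulation [19], [20] and convergence to equilibrium [4], has proved much harder to describe. We work with the following model, where $Q$ is a probability distribution on an arbitrary mark space and $\gamma$ is a nonnegative measurable function called the *fertility rate*.

**Definition 1.** (*Hawkes cluster with unpredictable marks.*)

- (a) Generation 0 consists of one event, the *immigrant*, at time 0.
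- (b) Every event $v$ receives a mark $Z_v$ with distribution $Q$, independently of its time $t_v$ and of all other marks and times in its own and earlier generations.
- (c) Given generations $0,\dots,n$, the events $v$ of generation $n$ independently produce Poisson processes of *offspring* with intensities $\gamma(t-t_v,Z_v)$, $t>t_v$. These offspring form generation $n+1$.
- (d) The *cluster* $C$ consists of all generations. Its *size* $S$ is the number of events, and its *length* $L$ is the time of the last event.

The process is *unmarked* if $\gamma(t,z)=\gamma(t)$. Let $Z$ be a generic mark, and put $\nu=\int_0^\infty\gamma(t,Z)\,dt$, $\bar\nu=\mathrm E\,\nu$, and $\bar h(t)=\mathrm E\,\gamma(t,Z)/\bar\nu$. Møller and Rasmussen [19, Proposition 2], extending [11], showed that the cumulative distribution function (CDF) $F$ of $L$ satisfies

$$F(t)=\mathrm E\exp\Big(-\nu+\int_0^tF(t-s)\gamma(s,Z)\,ds\Big),\qquad t\ge0.\tag{1}$$

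Their perfect simulation algorithm needs a lower bound on $F$. By linearizing (1) they obtained $G\le F$, where $G$ is the CDF of the compound geometric distribution

$$G=(1-\bar\nu)\sum_{n\ge0}\bar\nu^{\,n}\,\bar h^{*n}.\tag{2}$$

They also noted that, in a variant of the model where no event has more than one offspring, the equation is linear and the length has exactly the form (2).

For general fertility rates, later work has mainly given bounds on the tail or the mean of $L$; see [9] and [22], and also [5]. For the unmarked process with an exponential fertility rate, Daw [6] represented $L$, given $S$, by means of parking functions, and Daw and Goel [7] recently found $\mathrm E\,L$ in closed form. These representations of $L$ rely on the lack of memory of the exponential distribution.

In this paper we ask how much of (2) survives the branching. Is $F$ itself of the form (2), with some other kernel? And is there an identity behind the inequality $G\le F$? Both answers are affirmative, under the sole assumption $0<\bar\nu<1$. The length is always compound geometric, and a variable with distribution $G$ is the sum of a cluster length and an independent compound geometric variable. This is a Wiener–Hopf factorization in which both factors live on the positive half-line, and it comes with an analogue of Spitzer's identity [23].

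Equation (1) is a special case of the higher-order Lindley equation for the maximum of a branching random walk [3], [14], whose tail asymptotics are studied in [2], [12], and [17]. As in [2] and [17], we follow a single line of descent by means of a many-to-one formula. We combine this with the cycle argument of Spitzer [23], in the form it takes for factorizations of free monoids [8], [16, Chapter 5]. These tools are classical. What is new is that they apply to the line of descent of the last event once the side branches are included in the steps. To our knowledge, neither the infinite divisibility nor the Spitzer identity has been noted before, for general Hawkes clusters or for general branching random walks.

Section 2 fixes the notation and gives examples. The factorization and the Lévy measures are obtained in Section 3. Section 4 contains further results for unmarked processes, including the stable recovery of $\gamma$ from $F$, and Section 5 gives an application to the algorithm of [19]. Section 6 treats branching random walks and lists some open problems.

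## 2. Preliminaries and examples

### 2.1. Notation and the basic assumption

Until Section 6 we assume that

$$0<\bar\nu<1.\tag{3}$$

Then, almost surely, a cluster is finite and its events occur at distinct times. Put $p=F(0)=\mathrm E\,e^{-\nu}$. By Jensen's inequality, $p\ge e^{-\bar\nu}>e^{-1}$.

A distribution and its CDF are denoted by the same letter, and densities are identified with measures. For a function $f$ and a measure $K$, we write $(f*K)(t)=\int f(t-x)K(dx)$, and $|K|$ is the total mass of $K$. A distribution is *compound geometric* if it equals

$$(1-|K|)\sum_{j\ge0}K^{*j}\tag{4}$$

for a measure $K$ with $|K|<1$ and no atom at 0. Expanding the logarithm of the transform shows that (4) is compound Poisson, and hence infinitely divisible, with Lévy measure

$$\sum_{j\ge1}\frac{K^{*j}}{j},\qquad\text{of total mass }-\log(1-|K|).\tag{5}$$

### 2.2. Lines of descent

Let $\mathbf P$ be the distribution of a cluster, including its genealogy, and let $\mathbf P_z$ be the distribution given that the immigrant has mark $z$. Let $\mathcal G_n$ be generation $n$, and let $C_v$ consist of the event $v$ and all its descendants.

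Suppose that $v\in\mathcal G_n$ has the line of descent $v_0,v_1,\dots,v_n=v$, where $v_0$ is the immigrant. For $i=1,\dots,n$, put

$$r_i=t_{v_i}-t_{v_{i-1}},\qquad c_i=(C_{v_{i-1}}\setminus C_{v_i})-t_{v_{i-1}}.$$

Thus $r_i$ is a delay and $c_i$ is a side branch, translated to start at 0. We write $y_i$ for the length of $c_i$. The pair $(r_i,c_i)$ is called a *letter*, and $w(v)=(r_1,c_1)\cdots(r_n,c_n)$ is the *word* of $v$. On the set of letters, define

$$\Lambda(dr,dc)=\mathrm E[\gamma(r,Z)\,\mathbf P_Z(dc)]\,dr.\tag{6}$$

This measure has mass $\bar\nu$, and its first marginal is $\bar\nu\bar h$.

**Lemma 1.** *For $n\ge0$ and nonnegative measurable $f$,*

$$\mathrm E\sum_{v\in\mathcal G_n}f(w(v),\,C_v-t_v)=\iint f(w,c)\,\mathbf P(dc)\,\Lambda^{\otimes n}(dw).$$

*Proof.* The case $n=0$ is trivial. Given that the immigrant has mark $z$, the pairs $(t_v,C_v-t_v)$, $v\in\mathcal G_1$, form a Poisson process with intensity $\gamma(r,z)\,dr\,\mathbf P(dc)$. By the Mecke equation [15, Theorem 4.1], in a sum over the points of this process, the remaining points may be replaced by an independent copy of the process. Together with the immigrant, that copy forms a cluster with distribution $\mathbf P_z$. This proves the case $n=1$. For general $n$, group the events of $\mathcal G_n$ by their ancestor in $\mathcal G_1$, apply the case $n=1$, and use induction.

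In the sequel we consider an independent and identically distributed (i.i.d.) sequence of letters with distribution $\Lambda/\bar\nu$. We denote the delay and the side branch length of the $i$th letter by $\bar R_i$ and $Y_i$, and put $T_0=0$ and $T_n=\bar R_1+\dots+\bar R_n$. In the unmarked case, $\bar R_i$ and $Y_i$ are independent and $Y_i$ has CDF $F$.

### 2.3. Examples

In the unmarked case, $\nu$ is constant and we write $\gamma=\nu h$. Then $p=e^{-\nu}$, and (1) shows that $F$ has a density $F'$ on $(0,\infty)$ with

$$F'=F\cdot(\gamma*F).\tag{7}$$

The usual sufficient conditions for infinite divisibility on the half-line are log-convexity and complete monotonicity of the density; see [13] and [24]. They fail in the simplest cases.

**Example 1.** (*Exponential fertility rate.*) Let $\gamma(t)=\nu e^{-t}$ and $u=-\log F$. Then (1) gives $u'=-u+\nu(1-e^{-u})$, so the failure rate of $L$ is

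$$\frac{F'}{1-F}=\frac{u}{e^u-1}-\nu e^{-u}.$$

The right-hand side has derivative $\nu-\frac12$ at $u=0$. For $\nu<\frac12$ the failure rate is therefore strictly increasing for large $t$, and $F'$ is not log-convex.

**Example 2.** (*Delayed fertility.*) Let $h$ be uniform on $[1,1.1]$. Then $F'$ vanishes on $(0,1)$, $(1.1,2)$, and $(2.2,3)$, and it has positive mass between these intervals.

**Example 3.** (*Separable marks.*) Let $\gamma(t,Z)=\nu h(t)$ with $\nu$ random. The ETAS model for earthquakes [21] has this form, with a Pareto density $h$. Here $\bar R_i$ and $Y_i$ are again independent, and $Y_i$ is the length of a cluster whose immigrant has a size-biased value of $\nu$.

## 3. The factorization

### 3.1. A lemma on words

We state the combinatorial step in a form that can be used several times. Let $(\mathbb A,\Lambda)$ be any $\sigma$-finite measure space. Equip the set of words $\mathbb A^*=\bigcup_{n\ge0}\mathbb A^n$ with the measure $\sum_n\Lambda^{\otimes n}$. Let $s:\mathbb A^*\to\mathbb R^d$ be measurable and additive, meaning that $s(ab)=s(a)+s(b)$. For a measurable set $\mathcal W$ of words, let $[\mathcal W]$ be the image under $s$ of this measure restricted to $\mathcal W$.

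Suppose that a measurable set $\mathcal C$ of words, called *closed*, contains the empty word and satisfies the following conditions.

- (C1) If $a$ and $b$ are closed, then $ab$ is closed.
- (C2) If $ab$ is closed, then $b$ is closed.

We need three further sets:

- $\mathcal K$, the nonempty closed words having no shorter nonempty closed prefix;
- $\mathcal B$, the words that are not closed but all of whose shorter suffixes are closed;
- $\mathcal U_n$, the words of $n$ letters having at least one closed cyclic shift.

**Lemma 2.** *We have*

$$[\mathcal C]=\sum_{j\ge0}[\mathcal K]^{*j},\tag{8}$$

$$[\mathbb A^*]=[\mathcal C]*\sum_{j\ge0}[\mathcal B]^{*j},\tag{9}$$

$$\sum_{j\ge1}\frac{[\mathcal K]^{*j}}{j}=\sum_{n\ge1}\frac{[\mathcal U_n]}{n}.\tag{10}$$

*Proof.* The shortest nonempty closed prefix of a nonempty closed word lies in $\mathcal K$, and by (C2) the rest of the word is closed. Hence every closed word is a product $k_1\cdots k_j$ of $j\ge0$ words from $\mathcal K$. Conversely, such a product is closed by (C1). Its first factor is its shortest nonempty closed prefix, so the factors are unique. Since concatenation preserves product measure and $s$ is additive, (8) follows.

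If a word is not closed, its shortest nonclosed suffix lies in $\mathcal B$. Removing such suffixes until a closed word is left, we write any word as $ab_1\cdots b_j$ with $a\in\mathcal C$ and $b_i\in\mathcal B$. By (C2), a word ending in $b\in\mathcal B$ is not closed, and $b$ is its shortest nonclosed suffix. So this representation is also unique, which gives (9).

For $w\in\mathbb A^n$ and $1\le i\le n$, let $\tau_iw$ be obtained by moving the first $i$ letters to the end. Let $N(w)$ be the number of $i$ for which $\tau_iw$ is closed. Suppose that $w=ab$ is closed, with $a$ nonempty. Then $b$ is closed, and by (C1) and (C2), $ba$ is closed if and only if $a$ is closed. By the uniqueness above, the nonempty closed prefixes of $w=k_1\cdots k_j$ are the $j$ words $k_1\cdots k_i$. Thus $N(w)=j$. Now $N$, $s$, and $\Lambda^{\otimes n}$ are invariant under every $\tau_i$, so for measurable $f\ge0$,

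$$\int_{\mathcal C\cap\mathbb A^n}\frac{f(s(w))}{N(w)}\,\Lambda^{\otimes n}(dw)=\frac1n\int_{\mathcal U_n}\sum_{i=1}^n\mathbf 1(\tau_iw\in\mathcal C)\frac{f(s(w))}{N(w)}\,\Lambda^{\otimes n}(dw)=\frac1n\int f\,d[\mathcal U_n].$$

Summing over $n$ gives (10).

### 3.2. A renewal equation for $F$

Define the stopping times

$$\sigma=\inf\{n\ge1:\ T_n>T_{i-1}+Y_i\text{ for all }i\le n\},\qquad\rho=\inf\{n\ge1:\ Y_n\ge T_n\},$$

and the following measures on $(0,\infty)$:

$$K(dt)=\mathrm E[\bar\nu^{\,\sigma};\ \sigma<\infty,\ T_\sigma\in dt],\qquad B(dt)=\mathrm E[\bar\nu^{\,\rho};\ \rho<\infty,\ T_\rho\in dt].$$

**Theorem 1.** *Consider a Hawkes cluster with unpredictable marks satisfying (3).*

(a) *We have $|K|=1-p$ and $F=p\sum_{j\ge0}K^{*j}$. Thus $L$ is compound geometric, and*

$$F(t)=p+\int_{(0,t]}F(t-s)\,K(ds),\qquad t\ge0.$$

(b) *We have $|B|=1-(1-\bar\nu)/p$, and $G=F*D$ with $D=(1-|B|)\sum_{j\ge0}B^{*j}$. Equivalently,*

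$$\delta_0-\bar\nu\bar h=(\delta_0-K)*(\delta_0-B).\tag{11}$$

*Proof.* Use the letters of Section 2.2 with the measure (6), and let $s(w)=r_1+\dots+r_n$. Call a word *closed* if

$$y_i<r_i+r_{i+1}+\dots+r_n,\qquad i=1,\dots,n.\tag{12}$$

Appending letters increases the right-hand sides, while deleting initial letters leaves the remaining inequalities unchanged. So (C1) and (C2) hold.

The events outside $C_v$ are those of the $n$ side branches, and the $i$th branch ends at time $r_1+\dots+r_{i-1}+y_i$. Hence $w(v)$ is closed precisely when all events outside $C_v$ occur before $t_v=s(w(v))$. Consequently, $v$ is the last event of the cluster if and only if $w(v)$ is closed and $v$ has no offspring. There is exactly one last event, so Lemma 1, summed over $n$, gives

$$F=p\,[\mathcal C].\tag{13}$$

The first $n$ letters of the i.i.d. sequence form a word in $\mathcal K$ if and only if $\sigma=n$. Thus $[\mathcal K]=K$. Part (a) follows from (8) and (13), and the value of $|K|$ follows from $|F|=1$.

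A word lies in $\mathcal B$ if and only if (12) holds for all $i\ge2$ and fails for $i=1$. When the letters are read in reverse order, this becomes the event $\rho=n$. Thus $[\mathcal B]=B$. Since $[\mathbb A^*]=G/(1-\bar\nu)$, equations (9) and (13) give

$$G=\frac{1-\bar\nu}{p}\,F*\sum_{j\ge0}B^{*j}.$$

Comparing total masses gives $|B|$, and taking inverses under convolution gives (11).

**Remark 1.** Call an offspring event $v$ a *ladder event* if its word is closed. At such an event, nothing produced by earlier events is still to come, so the cluster starts afresh. The measure $K$ is the defective distribution of the first ladder event, and part (a) is the counterpart of the Pollaczek–Khinchine formula [1]. In particular, every Hawkes cluster has the same length distribution as a chain in which each event has at most one offspring. Since $G$ is the normalized intensity measure of a cluster, part (b) says that the time of the last event is, in distribution, an independent summand of the time of a typical event.

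**Remark 2.** By (a), $F$ has the inverse $(\delta_0-K)/p$ under convolution. Its total variation is

$$\frac2p-1<2e-1.\tag{14}$$

Hence the Laplace transform of $L$ has modulus greater than $1/(2e-1)$ on the closed right half-plane, for every model satisfying (3).

**Example 4.** (*Unmarked process.*) Convolving (11) with $F$ and using (7), we find that

$$B(dt)=e^{\nu}\,\frac{1-F(t)}{F(t)}\,F'(t)\,dt,\qquad D(0)=(1-\nu)e^{\nu}.$$

So the nonnegativity of $B$ can be read off from the integral equation, and it is the nonnegativity of $K$ that lies deeper.

### 3.3. The Lévy measure

Place the points $T_0,\dots,T_{n-1}$ on the circle $\mathbb R/T_n\mathbb Z$, and consider the arcs $(T_{i-1},\,T_{i-1}+Y_i]$, $i=1,\dots,n$. Such an arc is empty if $Y_i=0$ and is the whole circle if $Y_i\ge T_n$. Let $A_n$ be the event that these arcs do not cover the circle.

**Theorem 2.** *Under the assumptions of Theorem 1, the Lévy measures of $F$ and $D$ are*

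$$\Pi(dt)=\sum_{n\ge1}\frac{\bar\nu^{\,n}}n\,\mathrm P(T_n\in dt,\ A_n),\qquad\Pi_D(dt)=\sum_{n\ge1}\frac{\bar\nu^{\,n}}n\,\mathrm P(T_n\in dt,\ A_n^c).$$

*In particular, for $\lambda\ge0$,*

$$\mathrm E\,e^{-\lambda L}=\exp\Big(-\sum_{n\ge1}\frac{\bar\nu^{\,n}}n\,\mathrm E[1-e^{-\lambda T_n};\ A_n]\Big).$$

*Proof.* Let $w$ consist of the first $n$ letters, and let $d_{ij}\in(0,T_n]$ be the forward distance on the circle from $T_{i-1}$ to $T_j$. By (12), $\tau_jw$ is closed if and only if $Y_i<d_{ij}$ for all $i$, that is, if and only if $T_j$ lies in none of the arcs. An arc containing $T_j$ contains all of $(T_{j-1},T_j]$. So the circle is covered if and only if every $T_j$ is covered, and $A_n=\{w\in\mathcal U_n\}$. The formula for $\Pi$ now follows from (5) and (10). By (5), $G$ has Lévy measure $\sum_n\bar\nu^{\,n}\bar h^{*n}/n$. Since $G=F*D$, this equals $\Pi+\Pi_D$.

**Remark 3.** Whenever $\mathrm E\,L^j<\infty$, the $j$th cumulant of $L$ is $\sum_n\bar\nu^{\,n}\,\mathrm E[T_n^j;A_n]/n$. Dropping $A_n$ for $j=1$ gives the upper bound on $\mathrm E\,L$ in [19, Lemma 1]. The same step bounds every cumulant of $L$ by that of $G$. If $\mathrm E\,L^2<\infty$, it gives the upper bound in

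$$\frac{(\mathrm E\,L)^2}{1-p}\le\operatorname{var}L\le\frac{\bar\nu\,\mathrm E\,\bar R_1^2}{1-\bar\nu}+\Big(\frac{\bar\nu\,\mathrm E\,\bar R_1}{1-\bar\nu}\Big)^2.$$

The lower bound is the part of the variance in (4) that is due to the geometric number of terms.

Theorems 1 and 2 are not closed forms for $F$, since $Y_i$ is itself the length of a cluster. In the unmarked case, the next section expands $\Pi$ in distributions that depend on $h$ alone.

## 4. The unmarked process

### 4.1. Dependence on the total fertility

Fix $h$ and let $\gamma=\nu h$. The size has the Borel distribution

$$\mathrm P(S=m)=\frac{a_mx^m}{\nu},\qquad a_m=\frac{m^{m-1}}{m!},\qquad x=\nu e^{-\nu}.\tag{15}$$

If the immigrant has $N$ offspring, then $S-1$ is a sum of $N$ terms, whereas $L$ is a maximum of $N$ terms. The next theorem turns the maximum into a sum.

**Theorem 3.** *There are distributions $\pi_1,\pi_2,\dots$ on $(0,\infty)$, depending only on $h$, with the following properties.*

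(a) *For every $\nu\in(0,1)$, the pair $(S-1,L)$ is distributed as $\sum_{i=1}^N(S_i,J_i)$. Here $N$ is Poisson with mean $\nu$, the pairs $(S_i,J_i)$ are i.i.d. and independent of $N$, $S_i$ has distribution (15), and $J_i$ given $S_i=m$ has distribution $\pi_m$.*

(b) *There is a nondecreasing process $(L_\nu)_{0<\nu<1}$ with independent increments, jumping at the points of a unit rate Poisson process, such that each $L_\nu$ is distributed as the cluster length for the fertility rate $\nu h$.*

*Proof.* Repeat the proof of Theorem 1(a) with $s(w)=(\sum_im_i,\sum_ir_i)$, where $m_i$ is the size of $c_i$. For the last event $v$ we have $s(w(v))=(S-1,L)$. Hence this pair is compound Poisson with Lévy measure $\sum_n[\mathcal U_n]/n$, of total mass $-\log p=\nu$.

A given ordered family tree with $m$ vertices has probability $\nu^{m-1}e^{-\nu m}$ times a constant, and its delays are i.i.d. with density $h$. So the distribution $\mathbf P^{(m)}$ of a cluster given $S=m$ does not depend on $\nu$. By (6) and (15),

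$$\Lambda(dr,dc)=\sum_{m\ge1}a_mx^m\,h(r)\,dr\,\mathbf P^{(m)}(dc).$$

The sets $\mathcal U_n$ do not depend on $\nu$ either. The Lévy measure therefore has the form $\sum_mx^m\,\delta_m\otimes\Pi_m$, where each $\Pi_m$ is a finite measure depending only on $h$. Its total mass satisfies

$$\sum_m|\Pi_m|\,x^m=\nu=\sum_ma_mx^m\qquad\text{for all }x\in(0,e^{-1}).$$

Hence $|\Pi_m|=a_m$, and (a) holds with $\pi_m=\Pi_m/a_m$.

For $u\in(0,1)$, the numbers $b_m(u)=a_m\frac{d}{du}(ue^{-u})^m$ are positive, and they sum to 1 by differentiation of $\sum_ma_m(ue^{-u})^m=u$. Take a unit rate Poisson process on $(0,1)$, and attach to a point at $u$ an independent jump with distribution $\sum_mb_m(u)\pi_m$. The sum $L_\nu$ of the jumps in $(0,\nu]$ has Lévy measure $\sum_ma_m(\nu e^{-\nu})^m\pi_m$, which proves (b).

**Example 5.** (*The first two jump distributions.*) Clearly $\pi_1=h$. For $m=2$, either there are two letters with trivial side branches, or there is one letter whose side branch has two events. So $\pi_2$ is the equal mixture of the distributions of $\bar R_1+\bar R_2$ and $\max(\bar R_1,\bar R_2)$. More generally, the identity $|\Pi_m|=a_m$ says that the total weight of the uncovered circles carrying $m$ events is the same for every density $h$.

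### 4.2. Changing the fertility of the immigrant

Suppose that the immigrant has fertility rate $\theta\gamma$, while all other events have fertility rate $\gamma$. Then the length has the CDF $F(t)^\theta$. The next result shows that Theorem 1(a) lies exactly on the boundary of the range where this distribution is always compound geometric.

**Proposition 1.** *If $0<\theta\le1$, then $F^\theta$ is compound geometric for every unmarked process satisfying (3). For each $\theta>1$, there is such a process for which it is not.*

*Proof.* Let $W=F^\theta$ with $\theta\le1$. Put $g(0)=\theta p^{1-\theta}$ and $g(t)=F(t)^{1-\theta}$ for $t>0$. Then $g$ is nondecreasing, $g\le1$, and $\theta F(dt)=g(t)W(dt)$. By (7),

$$W(dt)=p^\theta\delta_0(dt)+W(t)\Big(\int\gamma(t-x)g(x)\,W(dx)\Big)dt.$$

After $n$ iterations of this equation, the remainder has mass at most $\nu^n$. Hence

$$W(dt)=p^\theta\sum_{n\ge0}\nu^n\,\mathrm E\Big[\prod_{i=1}^ng(T_{i-1})W(T_i);\ T_n\in dt\Big].$$

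Take letters $(r,u)\in(0,\infty)\times(0,1)$ with the measure $\gamma(r)\,dr\,du$, and let $s_i=r_1+\dots+r_i$. Call a word *good* if $u_i\le g(s_{i-1})W(s_i)$ for all $i$. Prefixes of good words are good. Since $g$ and $W$ are nondecreasing, products of good words are also good. So the set $\mathcal C$ of reversed good words satisfies (C1) and (C2). The last display says that $W=p^\theta[\mathcal C]$, and (8) proves the first claim.

Now let $\theta>1$ and take $h$ as in Example 2. A cluster consisting of exactly two events has its length in $[1,1.1]$, and a length in $[2,2.2]$ requires an event of generation 2. Thus

$$W([1,1.1])\ge\theta\nu e^{-(\theta+1)\nu},\qquad W([2,2.2])\le\theta\nu^2.$$

If $W$ had the form (4), its kernel would have no mass below 1, and the term $j=2$ would give $W([2,2.2])\ge W([1,1.1])^2$. This is false for small $\nu$.

### 4.3. Recovering the fertility rate

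Equation (7) is a Volterra equation for $\gamma$, so $F$ determines $\gamma$. In general, however, errors in such an inversion can grow exponentially with $t$. A Neumann series excludes this only when $p>\frac12$, that is, when $\nu<\log2$. Remark 2 excludes it throughout the subcritical range.

Let $\Gamma(t)=\int_t^\infty\gamma(s)\,ds$ for $t\in\mathbb R$, with $\gamma=0$ on the negative half-line. We write $\|\cdot\|_{\mathrm{TV}}$ for the total variation norm of a signed measure.

**Theorem 4.** *For any two unmarked processes satisfying (3),*

$$\|\Gamma_1-\Gamma_2\|_\infty\le17\,\|F_1-F_2\|_\infty,\qquad\|\gamma_1-\gamma_2\|_{L^1}\le23\,\|F_1-F_2\|_{\mathrm{TV}}.$$

*Proof.* Put $\eta=\|F_1-F_2\|_\infty$ and $\ell_i(t)=-\log F_i(\max(t,0))$. Equation (1) says that $\ell_i=\Gamma_i*F_i$ on all of $\mathbb R$. Therefore

$$((\Gamma_1-\Gamma_2)*F_1)(t)=\ell_1(t)-\ell_2(t)+\int_0^\infty\gamma_2(s)\,(F_1(t-s)-F_2(t-s))\,ds.$$

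Since $F_i>e^{-1}$ on $[0,\infty)$, the right-hand side is at most $(e+1)\eta$ in absolute value. Convolving with the inverse of $F_1$ and using (14), we obtain the constant $(2e-1)(e+1)<17$.

Next, put $\tau=\|F_1-F_2\|_{\mathrm{TV}}$, so that $\eta\le\tau/2$. By (7),

$$(\gamma_1-\gamma_2)*F_1=\frac{F_1'-F_2'}{F_1}+\frac{F_2'}{F_2}\cdot\frac{F_2-F_1}{F_1}-\gamma_2*(F_1-F_2).$$

As $\int F_2'/F_2=\nu_2<1$, the three terms have $L^1$-norms at most $e\tau$, $e\tau/2$, and $\tau$. Using (14) again gives the constant $(2e-1)(\frac32e+1)<23$.

**Corollary 1.** *There is an estimator $\hat\Gamma_n$, based only on the lengths of $n$ independent clusters, such that $\mathrm E\|\hat\Gamma_n-\Gamma\|_\infty\le45/\sqrt n$ for every unmarked process satisfying (3).*

*Proof.* By (1), $\|F_1-F_2\|_\infty\le\|\gamma_1-\gamma_2\|_{L^1}/(1-\nu_2)$, so $F$ depends continuously on $\gamma$. Fix an $L^1$-dense sequence of fertility rates satisfying (3), and let $\mathbb F_n$ be the empirical CDF. Choose the first member of the sequence whose CDF $\hat F_n$ comes within $1/(10\sqrt n)$ of the infimum of the supremum distances to $\mathbb F_n$. Then

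$$\|\hat F_n-F\|_\infty\le2\|\mathbb F_n-F\|_\infty+\frac1{10\sqrt n}.$$

The inequality $\mathrm P(\sqrt n\,\|\mathbb F_n-F\|_\infty>x)\le2e^{-2x^2}$ of [18] gives $\mathrm E\|\mathbb F_n-F\|_\infty\le\sqrt{\pi/(2n)}$. Now apply Theorem 4.

**Remark 4.** Consider two models as in Example 3, with a common distribution of $\nu$, and let $\Gamma_i$ now be the tail of $h_i$. With $\psi(x)=\mathrm E\,e^{-\nu x}$, equation (1) reads $(\Gamma_i*F_i)(t)=\psi^{-1}(F_i(\max(t,0)))$. The function $\psi^{-1}$ has Lipschitz constant $1/\mathrm E[\nu e^{-\nu}]$ on $[p,1]$. So the first inequality of Theorem 4 holds with the constant $(2e-1)(1+1/\mathrm E[\nu e^{-\nu}])$, whatever the densities $h_i$.

## 5. Simulation of the immigrants causing edge effects

Return to the marked process, and let the immigrants arrive at a constant rate $\mu$. Those arriving before time 0 whose clusters extend beyond 0 form a Poisson process $I_2$ with intensity $\mu(1-F(-t))$, $t<0$. In [19], $I_2$ is simulated by iterating (1) numerically. Theorem 2 allows this to be done without evaluating $F$. We assume that $\mathrm E\,\bar R_1<\infty$.

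**Algorithm 1.** (*Simulation of $I_2$.*) Repeat steps 1–3 independently a Poisson number of times, with mean $\mu\bar\nu\,\mathrm E\,\bar R_1/(1-\bar\nu)$.

1. Draw $n\ge1$ with probability $(1-\bar\nu)\bar\nu^{\,n-1}$.
2. Draw $n$ independent letters, the first from the normalization of $r\Lambda(dr,dc)$ and the others from $\Lambda/\bar\nu$.
3. If the arcs cover the circle, output nothing. Otherwise, draw an independent cluster length $L'$ and an independent uniform number $V$ on $[0,1]$, and output $-V(T_n+L')$.

**Proposition 2.** *If (3) holds and $\mathrm E\,\bar R_1<\infty$, then the output of Algorithm 1 is distributed as $I_2$.*

*Proof.* The retained values of $T_n$ form a Poisson process with intensity measure $\mu\sum_n\bar\nu^{\,n}\,\mathrm E[\bar R_1;\,T_n\in dt,\,A_n]$. By cyclic symmetry, $\bar R_1$ may be replaced by $T_n/n$, so this measure is $\mu t\,\Pi(dt)$. Differentiating the transform in Theorem 2 shows that the convolution of $t\,\Pi(dt)$ with $F$ is $t\,F(dt)$. Hence the values $T_n+L'$ have intensity measure $\mu t\,F(dt)$. Multiplication by $V$ turns this into $\mu(1-F(t))\,dt$.

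**Remark 5.** The mean number of proposals equals the mean size of the dominating process in [19] when the lower bound $G$ is used. Other exact samplers that avoid $F$ are given in [5] and [25, Section S6], and we make no claim of greater speed.

## 6. Extensions and open problems

The compound geometric law requires neither Poisson offspring, nor positive delays, nor extinction. Consider a branching random walk started by one particle at 0. Each particle has an almost surely finite, ordered family of children. The family size and the displacements have an arbitrary joint distribution, and different families are i.i.d. Let $\kappa$ be the mean measure of the displacements in one family, and let $M\ge0$ be the supremum of the positions of all particles.

**Theorem 5.** *If $M<\infty$ almost surely, then $M$ is compound geometric, and its Lévy measure is at most $\sum_{n\ge1}\kappa^{*n}/n$ on $(0,\infty)$. If also $|\kappa|<1$, then the maximum of the killed random walk with defective step distribution $\kappa$ is distributed as $M$ plus an independent nonnegative compound Poisson variable.*

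*Proof.* We may assume that $\mathrm P(M>\varepsilon)>0$ for some $\varepsilon>0$. We first show that the supremum is attained. Let $M_n$ be the maximum over generations $0,\dots,n$, and let $\mathcal F_n$ be the $\sigma$-algebra generated by these generations. On the event $M_n>M_{n-1}$, a particle of generation $n$ is at $M_n$, so

$$\mathrm P(M>M_n+\varepsilon\mid\mathcal F_n)\ge\mathrm P(M>\varepsilon).$$

For $n\ge k$, the left-hand side is at most $\mathrm P(M>M_k+\varepsilon\mid\mathcal F_n)$, which converges almost surely to $\mathbf 1(M>M_k+\varepsilon)$ as $n\to\infty$. This indicator vanishes for large $k$. Hence $M_n>M_{n-1}$ occurs only finitely often.

Order the particles by position. Break ties in favour of the earlier generation, and then of the lexicographically smaller label. There is then a unique greatest particle. The order within a subtree is the same as when that subtree is viewed as a branching random walk of its own.

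A letter is now a realization with one distinguished child $j$ of the root, whose descendants have been deleted, and $s$ is the displacement of that child. Let $\Lambda$ be the sum over $j$ of the distributions of these letters, each restricted to the event that child $j$ exists. This measure is $\sigma$-finite, and $[\mathbb A^n]=\kappa^{*n}$. The formula of Lemma 1 holds by the branching property.

Grafting each letter onto the distinguished leaf of the preceding one turns a word into a tree with a distinguished leaf. Call the word closed if this leaf is the greatest particle of the tree. Then (C2) holds by restriction of the order to a subtree, and (C1) holds by transitivity. A particle is the greatest of all if and only if its word is closed and it is the greatest in its own subtree. The latter event has probability $p=\mathrm P(M=0)$. Hence $M$ has distribution $p[\mathcal C]$, and in particular $p>0$.

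Since the root wins all ties, $[\mathcal K]$ is carried by $(0,\infty)$. By (8), $M$ is compound geometric. By (10) and the inequality $[\mathcal U_n]\le\kappa^{*n}$, its Lévy measure has the stated bound. Finally, if $|\kappa|<1$, Spitzer's identity [23] says that the maximum of the killed walk is compound Poisson with Lévy measure $\sum_n\kappa^{*n}/n$ restricted to $(0,\infty)$. Subtracting the two Lévy measures proves the last assertion.

Theorem 5 covers critical Hawkes clusters and the extent of a subcritical spatial Hawkes cluster in a given direction. It also covers supercritical branching random walks whose maximum is finite, such as those in [2] and, after reflection, [17].

The assumption of unpredictable marks cannot be omitted. Suppose that $\gamma$ has bounded support and that the offspring of the immigrant always receive marks making them infertile. Then $L$ is bounded and not constant, so it is not infinitely divisible.

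Several questions remain. We do not know which compound geometric distributions occur as lengths of marked Hawkes clusters. The process in Theorem 3(b) is constructed from its Lévy measure, and a natural construction on the clusters themselves would be of interest. Finally, a nonlinear Hawkes process has no genealogy from which to define ladder events, and it is open whether the duration of the activity triggered by a single event is infinitely divisible for some natural class of such processes.
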